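\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Skew}{\operatorname{skew}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\title{Global solvability of the geodesic endpoint problem on the Stiefel manifold: indefinite metrics and homogeneous bundles over compact symmetric spaces}
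\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of joining two given points of the real Stiefel manifold $St(n,p)$, $p<n$, by a geodesic. The metrics under consideration form the one-parameter family of H\"uper, Markina and Silva Leite. For parameters $\alpha>-1$ they are Riemannian, and a connecting geodesic exists by the Hopf--Rinow theorem. For $\alpha<-1$ and $p\geq2$ they are indefinite, and that theorem does not apply.

We prove (1) that the endpoint problem has a solution for every pair of points and every $\alpha\neq-1$. The indefinite case follows from (2) a general theorem of Hopf--Rinow type. If the connection metric of a homogeneous bundle over a compact symmetric space, with compact connected fiber, is made negative definite along the fibers, then any two points are joined by spacelike geodesics of arbitrarily large length. For $p\leq n/2$, we show (3) that, in suitable coordinates, a solution lies in a bounded convex set that depends neither on $\alpha$ nor on the points, and that a continuation path with an explicit starting point leads to a solution with probability one. In the Riemannian range, the geodesic at the end of this path is not claimed to be a shortest one.
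\end{abstract}

\section{Introduction}
\label{sec:intro}
Many methods for averaging, interpolating and optimizing orthonormal frames rest on the exponential map of the Stiefel manifold and on its inverse \cite{EAS,ZH}. The exponential is given by an explicit matrix formula. To invert it is to solve the \emph{geodesic endpoint problem}:
\begin{quote}
For $U,\widetilde U\in St(n,p)$, find a tangent vector $\Delta$ at $U$ with $\Exp_U(\Delta)=\widetilde U$.
\end{quote}
Zimmermann and H\"uper \cite{ZH} treated this problem in a unified way for the $\alpha$-metrics of \cite{HML}, where $\alpha\in\R\setminus\{-1\}$. They reduced it to a nonlinear matrix equation and gave local methods for solving it. This leaves the question of whether the equation has a solution for arbitrary points.

For $\alpha>-1$, a shortest curve provides one. For $\alpha<-1$ and $p\geq 2$, the metric is indefinite and the energy of connecting curves is unbounded in both directions. In indefinite signature, even a compact, complete and homogeneous manifold may contain two points that no geodesic connects. Section~\ref{sec:base} shows that this happens for a geodesic formula of the same type as that of the Stiefel manifold. In this work, we prove that it happens for no member of the $\alpha$-family, and we identify a geometric reason: the Stiefel manifold fibers over a compact symmetric space, the Grassmannian.

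\paragraph{Original contributions}
\begin{itemize}
\item We prove a theorem of Hopf--Rinow type for homogeneous bundles over compact symmetric spaces. The fiber is any compact connected Riemannian manifold with an isometric action of the isotropy group, and it enters the connection metric with a negative sign. Any two points of such a bundle are joined by spacelike geodesics of arbitrarily large length (Theorem~\ref{thm:bundle}). There is no genericity assumption on the points or on the fiber metric.
\item We deduce that the Stiefel exponential is surjective for all $p<n$ and all $\alpha\neq-1$ (Theorem~\ref{thm:stiefel}). In particular, the matrix equation of \cite{ZH} is solvable for every right-hand side (Corollary~\ref{cor:eq}).
\item For $p\leq n/2$, we give a second, constructive proof of surjectivity. It yields spectral-norm bounds on a solution that do not depend on the dimensions. It also yields a continuation method on $(p\times p)$-factors whose exact path ends at a solution with probability one, for every pair of points and every $\alpha\neq-1$ (Theorem~\ref{thm:homotopy}).
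\end{itemize}

\paragraph{Related work}
Algorithms for the Stiefel endpoint problem are developed in \cite{Bryner,MZM,Nguyen,Z17,ZH}. The convergence theorems of \cite{MZM,Z17,ZH} are local and concern Riemannian metrics. The leapfrog method \cite{Noakes,SV} addresses distant points, and \cite{MAM} bounds the length of a shortest solution. Both rely on the metric being definite. For the canonical metric and $2\leq p\leq n-2$, the logarithm has no closed form \cite{WL}.

Geodesic connectedness in indefinite signature is surveyed in \cite{Sanchez}. Compact homogeneous pseudo-Riemannian manifolds are geodesically complete \cite{Marsden}. Connectedness holds for compact static spacetimes \cite{CMP}, and for globally hyperbolic spacetimes with a complete timelike Killing field and a complete Cauchy hypersurface \cite{CFS}. See \cite{BC} for causal Killing fields and \cite{GPS} for several timelike Killing fields under a precompactness hypothesis. On the Stiefel manifold, the timelike fibers are compact, their orthogonal distribution is not integrable, and for $p\geq3$ the Killing fields that span them do not commute. We are not aware of an earlier connectedness theorem that covers these metrics.

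Our proofs use several classical tools: the Cheeger deformation \cite{Cheeger}, which was linked to the $\alpha$-metrics in \cite{NguyenCurv}, broken geodesics \cite{Milnor}, critical manifolds of geodesics in symmetric spaces \cite{BS}, the perturbation theory of nondegenerate critical manifolds \cite{ACE,Weinstein}, and probability-one homotopies \cite{CMY}.

\paragraph{Notational specifics}
We follow the matrix notation of \cite{ZH}. The spaces of symmetric and skew-symmetric $(p\times p)$-matrices are $\sym(p)$ and $\Skew(p)$. The matrix exponential is $\exp_m$, the exponential of a Lie group is $\exp$, and the geodesic exponential is $\Exp$. The spectral norm is $\|\cdot\|_2$, and $S\succ0$ means that $S$ is positive definite. Manifolds have no boundary unless stated otherwise. Geodesics are parametrized on $[0,1]$. A geodesic is \emph{spacelike} if its squared speed is positive. The symbol $\delta$ denotes a first variation.

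\section{The Stiefel manifold}
\label{sec:stiefel}
This section collects the formulas that we need. For background, see \cite{EAS,HML,ZH}. The Stiefel manifold
\[
St(n,p)=\{U\in\R^{n\times p}\mid U^TU=I_p\}
\]
is compact, and it is connected for $p<n$. If $U^\perp$ completes $U$ to an orthogonal matrix, then the tangent vectors at $U$ are the matrices $\Delta=UA+U^\perp H$ with $A\in\Skew(p)$ and $H\in\R^{(n-p)\times p}$.

\subsection*{The definite and the indefinite metrics}
For $\alpha\neq-1$, the $\alpha$-metric of \cite{HML} is given by
\begin{equation}
\label{eq:metric}
\langle\Delta,\Delta\rangle^\alpha_U=\frac1{2(\alpha+1)}\operatorname{tr}A^TA+\operatorname{tr}H^TH .
\end{equation}
The values $\alpha=-\frac12$ and $\alpha=0$ give the Euclidean and the canonical metric. For $\alpha<-1$, rotations of a frame within its own column space have negative squared speed.

\subsection*{The exponential and the endpoint problem: The state of the art}
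Write $A=(\alpha+1)W$. Let $Q\in St(n,k)$ with $Q^TU=0$, and let $B\in\R^{k\times p}$. Then
\begin{equation}
\label{eq:exp}
\Exp^\alpha_U\bigl((\alpha+1)UW+QB\bigr)
=\begin{pmatrix}U&Q\end{pmatrix}
\exp_m\begin{pmatrix}W&-B^T\\B&0\end{pmatrix}
\begin{pmatrix}I_p\\0\end{pmatrix}\exp_m(\alpha W).
\end{equation}
For $k=n-p$, this is derived in \cite[\S3.1]{ZH}. Smaller $k$ follow by completing $Q$ and padding $B$ with zero rows. For $p\leq n/2$, the endpoint problem is reduced in \cite[\S3.2]{ZH} to the equation
\begin{equation}
\label{eq:logeq}
\exp_m\begin{pmatrix}W&-B^T\\B&0\end{pmatrix}
\begin{pmatrix}\exp_m(\alpha W)&0\\0&\exp_m(-C)\end{pmatrix}=V.
\end{equation}
Here $V\in SO(2p)$ is built from $U$ and $\widetilde U$, and the unknowns are $W,C\in\Skew(p)$ and $B\in\R^{p\times p}$. By the inverse function theorem, \eqref{eq:logeq} is solvable for $V$ near the identity. By the Hopf--Rinow theorem, it is solvable for all $V$ if $\alpha>-1$.

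\section{Solving the geodesic endpoint problem globally}
\label{sec:main}
We first prove the general theorem on bundles in Sections~\ref{sec:bundles}--\ref{sec:maxmin}. Then we return to the Stiefel manifold. Section~\ref{sec:homotopy} can be read independently of the other subsections.

The following heuristic motivates the proof but is not used in it. Let $B$ in \eqref{eq:exp} have large and well separated singular values, so that the column space winds many times around the Grassmannian. In the first matrix exponential, the fast rotation then averages $W$ to its compression $W_0$ to $\ker B$. The remaining motion of the frame is $\exp_m(W_0)\exp_m(\alpha W)$. It is governed by the quadratic Hamiltonian $\|W_0\|_F^2+\alpha\|W\|_F^2$, which is \emph{definite} for $\alpha<-1$. In this limit, the indefinite problem turns into a Riemannian problem on the fiber. The task is to show that a solution of the limit problem persists, even if it is degenerate.

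\subsection{Bundles with timelike fibers}
\label{sec:bundles}
Let $G$ be a compact connected Lie group with unit $\one$ and with a bi-invariant Riemannian metric $\langle\cdot,\cdot\rangle$. Let $K\subset G$ be a closed subgroup, and let $\fg=\fk\oplus\fp$ be the orthogonal splitting of the Lie algebra. Let $\cF$ be a compact connected Riemannian manifold on which $K$ acts isometrically, and set
\[
J_y:\fk\to T_y\cF,\qquad J_ya=\tfrac{d}{dt}\big|_{t=0}\exp(ta)y .
\]
The associated bundle over $G/K$ is $\cM=G\times_K\cF$. Its points are the classes $[g,y]$, where $[gk,y]=[g,ky]$ for $k\in K$. To a curve $[g(t),y(t)]$ with $g^{-1}\dot g=a+b\in\fk\oplus\fp$, we assign the squared speed
\begin{equation}
\label{eq:bundlemetric}
|b|^2-|\dot y+J_ya|_{\cF}^2 .
\end{equation}
This is the usual connection metric with the sign reversed along the fibers. It is invariant under the left action of $G$.

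To describe its geodesics, we use the Cheeger deformation \cite{Cheeger} of the fiber metric,
\[
h(v,v)=\langle(I+J_yJ_y^*)^{-1}v,v\rangle_{\cF},\qquad v\in T_y\cF .
\]
This is a $K$-invariant Riemannian metric. Set $\kappa=\max_y\|J_y\|^2$ and $\theta=\sqrt{\kappa/(1+\kappa)}$. The singular value decomposition of $J_y$ shows that
\begin{equation}
\label{eq:theta}
|J_ya|_h\leq\theta|a|\quad\text{for all }a\in\fk,\ y\in\cF,\qquad\text{and }\theta<1 .
\end{equation}

\begin{lemma}
\label{lem:geo}
Formula \eqref{eq:bundlemetric} defines a pseudo-Riemannian metric on $\cM$. Its geodesics starting at $[\one,y_0]$ are the curves $[\exp(tP),y(t)]$, where $P\in\fg$, $y$ is an $h$-geodesic with $y(0)=y_0$, and
\begin{equation}
\label{eq:horizontal}
\langle P,a\rangle+h(\dot y(t),J_{y(t)}a)=0\qquad\text{for all }a\in\fk
\end{equation}
holds at one time $t$, and hence at all times. The squared speed is $|P|^2-|\dot y|_h^2$.
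\end{lemma}
\begin{proof}
Equip $G\times\cF$ with the metric $\langle\cdot,\cdot\rangle\oplus(-h)$. The group $K$ acts freely and isometrically by $(g,y)\mapsto(gk,k^{-1}y)$. In left trivialization, the tangent vectors of the orbits are $(a,-J_ya)$. By \eqref{eq:theta}, the metric is positive definite on them. Hence, the projection to $\cM$ is a pseudo-Riemannian submersion for a unique metric on $\cM$.

Write $v=(I+J_yJ_y^*)\eta$. The vector $(a+b,v)$ is orthogonal to the orbit if and only if $a=-J_y^*\eta$. In this case $v+J_ya=\eta$, and the squared length of the vector is
\[
|b|^2+|J_y^*\eta|^2-\bigl(|\eta|_\cF^2+|J_y^*\eta|^2\bigr)=|b|^2-|v+J_ya|_\cF^2 .
\]
The right-hand side does not change when an orbit direction is added. So the quotient metric is \eqref{eq:bundlemetric}. Its geodesics are the projections of the geodesics that are orthogonal to the orbits \cite[Ch.~7]{ONeill}, and orthogonality is \eqref{eq:horizontal}. It is conserved in time because the orbit directions are Killing fields.
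\end{proof}

We call $(G,K)$ a \emph{compact symmetric pair} if $\fp\neq0$ and $K$ is an open subgroup of the fixed group of an isometric involutive automorphism of $G$.

\begin{theorem}
\label{thm:bundle}
Let $(G,K)$ be a compact symmetric pair, and let $\cF$ be a compact connected Riemannian manifold with an isometric $K$-action. Equip $\cM=G\times_K\cF$ with the metric \eqref{eq:bundlemetric}. Then any two points of $\cM$ are joined by a sequence of spacelike geodesics whose lengths tend to infinity. In particular, the exponential map at every point of $\cM$ is surjective.
\end{theorem}

The proof occupies the next three subsections. It uses the following standard facts \cite{Helgason}. We have $[\fk,\fp]\subset\fp$, $[\fp,\fp]\subset\fk$ and $G=\exp(\fp)K$. Let $\fa\subset\fp$ be a maximal abelian subspace, and let $\fm$ be its centralizer in $\fk$. Then $\exp(\fa)$ is a torus, and every element of $\fa$ outside a finite union of hyperplanes has centralizer $\fa\oplus\fm$ in $\fg$. Finally, the stabilizer in $G$ of any element of $\fg$ is connected.

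\subsection{A finite-dimensional action function}
\label{sec:action}
By $G$-invariance and $G=\exp(\fp)K$, we may assume that the two points are
\[
[\one,y_0]\quad\text{and}\quad[g,y_*],\qquad g=\exp(b_0),\quad b_0\in\fp .
\]
Choose $\fa$ so that it contains $b_0$. The kernel of $\exp|_\fa$ is a lattice of full rank, so it is not covered by finitely many hyperplanes. We can therefore fix
\[
\ell\in\fa\setminus\{0\}\quad\text{with}\quad\exp(\ell)=\one\quad\text{and}\quad\ker\ad\ell=\fa\oplus\fm .
\]
The stabilizer of $\ell$ in $G$ is connected with Lie algebra $\fa\oplus\fm$, so it fixes $\fa$ pointwise. Let $\cO=\Ad(G)\ell$ be the adjoint orbit.

Let $d$ be the distance of $(\cF,h)$ and let $D$ be its diameter. For $v\in\fm$ and $z,z'\in\cF$, define
\[
\varphi(v,z,z')=|v|^2-d(\exp(v)z,z')^2 .
\]
At $v=0$ and $z=z'$, the Hessian of $\varphi$ in $v$ is at least $2(1-\theta^2)I$ by \eqref{eq:theta}. By compactness, there is $r>0$ with the following properties.
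\begin{itemize}
\item The map $\exp$ is a diffeomorphism from $\{X\in\fg\mid|X|<4r\}$ onto its image.
\item The injectivity radius of $(\cF,h)$ exceeds $2r$.
\item For $|v|\leq r$ and $d(z,z')\leq r$, the function $\varphi$ is smooth, and its Hessian in $v$ is positive definite.
\end{itemize}
We then fix a step bound $\varepsilon$ and a number of steps $N\geq2$ with
\begin{equation}
\label{eq:constants}
\varepsilon=\tfrac14(1-\theta^2)r,\qquad |b_0|\leq Nr,\qquad N\varepsilon^2>\frac{D^2}{1-\theta^2}.
\end{equation}

Consider tuples
\[
(Z_1,\dots,Z_N;\ g_1,\dots,g_{N-1};\ g_N;\ y_1,\dots,y_{N-1})\in\cO^N\times G^{N-1}\times gK\times\cF^{N-1},
\]
and put $g_0=\one$ and $y_N=(g_N^{-1}g)y_*$. Then $[g_N,y_N]=[g,y_*]$. Let $\cX$ be the open set of tuples such that, for $j=1,\dots,N$,
\[
g_{j-1}^{-1}g_j=\exp(X_j)\ \text{ with }|X_j|<4r,\qquad d(y_{j-1},y_j)<2r .
\]
On $\cX$, we define the smooth functions
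\[
f=\sum_{j=1}^N\langle Z_j,X_j\rangle,\qquad
e=\frac N2\sum_{j=1}^N\Bigl(|X_j|^2-d(y_{j-1},y_j)^2\Bigr).
\]
The function $e$ is the energy of a broken geodesic in $G\times\cF$. Adding $\rho f$ will insert $\rho$ turns along a closed geodesic. The manifold $\cX$ does not depend on $\rho$.

We write variations as $\delta g_j=g_jV_j$. Here $V_0=0$, the $V_j\in\fg$ are arbitrary for $0<j<N$, and $V_N\in\fk$. Let $\chi(x)=x/(1-\mathrm e^{-x})$, so that $\chi(0)=1$. The formula for the differential of $\exp$ gives $\delta X_j=\chi(\ad X_j)V_j-\chi(-\ad X_j)V_{j-1}$. Since $\ad X_j$ is skew-symmetric,
\begin{equation}
\label{eq:variation}
\langle P,\delta X_j\rangle=\langle\chi(-\ad X_j)P,V_j\rangle-\langle\chi(\ad X_j)P,V_{j-1}\rangle\qquad(P\in\fg).
\end{equation}
If $[P,X_j]=0$, then the right-hand side equals $\langle P,V_j-V_{j-1}\rangle$.

\begin{lemma}
\label{lem:critical}
For all sufficiently large integers $\rho$, each critical point of $\rho f+e$ on $\cX$ yields a geodesic from $[\one,y_0]$ to $[g,y_*]$ with squared speed at least $(\rho|\ell|-4rN)^2-(2rN)^2$.
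\end{lemma}
\begin{proof}
The tangent space of $\cO$ at $Z_j$ is $[\fg,Z_j]$. Stationarity in $Z_j$ says that $X_j$ is normal to $\cO$ at $Z_j$, that is, $[Z_j,X_j]=0$. Hence, $P_j=\rho Z_j+NX_j$ commutes with $X_j$. By \eqref{eq:variation}, stationarity in $g_1,\dots,g_{N-1}$ gives $P_1=\dots=P_N=:P$.

For every $j$, the point $P/\rho$ is the sum of $Z_j\in\cO$ and the normal vector $NX_j/\rho$, which has length less than $4rN/\rho$. For large $\rho$, such a decomposition is unique, by the tubular neighborhood theorem for the compact manifold $\cO$. Thus $Z_j=Z$ and $X_j=X$ do not depend on $j$. Since $\rho$ is an integer and $\exp(Z)=\one$,
\[
\exp(P)=\exp(\rho Z)\exp(X)^N=g_N .
\]

Let $y(t)$ be the broken $h$-geodesic with $y(j/N)=y_j$ whose pieces are minimizing. Stationarity in $y_1,\dots,y_{N-1}$ says that $\dot y$ has no jumps, so $y$ is an $h$-geodesic. Finally, a variation of $g_N$ moves the last point by $\delta y_N=-J_{y_N}V_N$. Stationarity gives
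\[
\langle P,V_N\rangle+h(\dot y(1),J_{y_N}V_N)=0\qquad\text{for all }V_N\in\fk .
\]
This is \eqref{eq:horizontal}. By Lemma~\ref{lem:geo}, the curve $[\exp(tP),y(t)]$ is a geodesic. It ends at $[g_N,y_N]=[g,y_*]$. The bound follows from $|P|\geq\rho|\ell|-4rN$ and $|\dot y|_h<2rN$.
\end{proof}

\subsection{The critical manifold of the leading term}
\label{sec:bott}
For large $\rho$, the function $\rho f+e$ is dominated by $f$. Let $K_g=K\cap gKg^{-1}$ be the stabilizer of the point $gK$ in $K$. Let $\cC\subset\cX$ be the set of tuples of the form
\begin{equation}
\label{eq:C}
Z_j=\Ad_u\ell,\qquad X_j=\Ad_u(b_j+w_j),\qquad
u\in K_g,\quad b_j\in\fa,\quad w_j\in\fm,\quad\sum_{j=1}^Nb_j=b_0 .
\end{equation}
No further condition is imposed on $y_1,\dots,y_{N-1}$. Since $\fa$ commutes with $\fa\oplus\fm$, the data \eqref{eq:C} give
\begin{equation}
\label{eq:gN}
g_N=u\,\exp\Bigl(\sum_jb_j\Bigr)\exp(w_1)\cdots\exp(w_N)\,u^{-1}.
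\end{equation}
So the constraint $g_N\in gK$ holds automatically. The stabilizer of $\ell$ in $K_g$ fixes $\fa$ pointwise and preserves $\fm$. Therefore, the tuples $(Z_j,X_j)_j$ in \eqref{eq:C} form a smooth affine bundle over the compact orbit $\Ad(K_g)\ell$, and $\cC$ is an embedded submanifold of $\cX$. Since $\fm\perp\fa$, the function $f$ has the constant value $\langle\ell,b_0\rangle$ on $\cC$.

\begin{lemma}
\label{lem:bott}
Every point of $\cC$ is a critical point of $f$, and the kernel of the Hessian of $f$ at this point is the tangent space of $\cC$.
\end{lemma}
\begin{proof}
By \eqref{eq:variation}, the derivatives of $f$ along the variations $\delta Z_j=[Y_j,Z_j]$ and $\delta g_j=g_jV_j$ are the inner products of $Y_j$, $V_j$ $(j<N)$ and $V_N$, respectively, with
\begin{equation}
\label{eq:df}
[Z_j,X_j],\qquad
\chi(-\ad X_j)Z_j-\chi(\ad X_{j+1})Z_{j+1},\qquad
\bigl(\chi(-\ad X_N)Z_N\bigr)_\fk .
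\end{equation}
Moreover, $f$ does not depend on the $y_j$. The expressions \eqref{eq:df} vanish on $\cC$. Hence, $\cC$ consists of critical points, and its tangent spaces lie in the kernel of the Hessian.

Conversely, take a tangent vector of $\cX$ at the point \eqref{eq:C} that lies in the kernel. Along it, the first variations of all expressions \eqref{eq:df} vanish. In particular, $\delta[Z_j,X_j]=0$. Write $\chi(x)=1+x\chi_1(x)$, so that
\[
\chi(\pm\ad X_j)Z_j=Z_j\pm\chi_1(\pm\ad X_j)[X_j,Z_j].
\]
The bracket and its variation both vanish, so the variation of this expression is $\delta Z_j$. The remaining conditions now state that $\delta Z_1=\dots=\delta Z_N\in\fp$.

For $Z=\Ad_u\ell\in\fp$, we have $[\fk,Z]\subset\fp$ and $[\fp,Z]\subset\fk$. Hence, $[\fg,Z]\cap\fp=[\fk,Z]$, and there is $\xi\in\fk$ with $\delta Z_j=\Ad_u[\xi,\ell]$ for all $j$. Define $R_j\in\fg$ by
\[
\delta X_j=\Ad_u\bigl([\xi,b_j+w_j]+R_j\bigr).
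\]
By the Jacobi identity, $\delta[Z_j,X_j]=0$ becomes $[\ell,R_j]=0$. So $R_j=b_j'+w_j'$ with $b_j'\in\fa$ and $w_j'\in\fm$.

Thus $(\delta Z_j,\delta X_j)_j$ is the velocity at $t=0$ of the curve obtained by inserting $u\exp(t\xi)$, $b_j+tb_j'$ and $w_j+tw_j'$ into the formulas for $Z_j$ and $X_j$ in \eqref{eq:C}. With $b'=\sum_jb_j'$, the computation \eqref{eq:gN} shows that along this curve
\[
g_NK=u\exp(t\xi)\,g\exp(tb')K .
\]
Our vector is tangent to $\cX$, so this curve in $G/K$ has velocity zero:
\[
(\Ad_{g^{-1}}\xi)_\fp+b'=0 .
\]
Since $\Ad_gb'=b'$, we have $\langle\Ad_{g^{-1}}\xi,b'\rangle=\langle\xi,b'\rangle=0$. It follows that $b'=0$ and $\Ad_{g^{-1}}\xi\in\fk$. The latter says that $\xi$ lies in the Lie algebra of $K_g$. Hence, the vector is tangent to $\cC$.
\end{proof}

Lemma~\ref{lem:bott} holds for every $g$. A degenerate position of the two base points, such as repeated principal angles on the Grassmannian, merely enlarges the compact group $K_g$. The next step is the classical reduction to a nondegenerate critical manifold, cf.\ \cite{ACE,Weinstein}.

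\begin{lemma}
\label{lem:reduction}
Let $\cC'\subset\cC$ be open with compact closure in $\cC$. For large $\rho$, there are smooth functions $e_\rho$ on $\cC'$ such that every critical point of $e_\rho$ yields a critical point of $\rho f+e$ on $\cX$, and $e_\rho\to e|_{\cC'}$ in $C^2$ as $\rho\to\infty$.
\end{lemma}
\begin{proof}
Near the closure of $\cC'$, use tubular coordinates $(x,\nu)$, where $x\in\cC$ and $\nu$ is normal to $\cC$ at $x$ for some auxiliary Riemannian metric. By Lemma~\ref{lem:bott}, the Hessian of $f$ in $\nu$ is nondegenerate at $\nu=0$. For small $|\tau|$, the implicit function theorem gives a smooth solution $\nu(x,\tau)$ of $\partial_\nu(f+\tau e)=0$ with $\nu(x,0)=0$. Set
\[
R(x,\tau)=(f+\tau e)(x,\nu(x,\tau)).
\]
If $x$ is critical for $R(\cdot,\tau)$, then $(x,\nu(x,\tau))$ is critical for $f+\tau e$. We have $R(x,0)=\langle\ell,b_0\rangle$, and $\partial_\tau R(x,0)=e(x)$ because $df=0$ on $\cC$. By Taylor's formula, $e_\rho=\rho\,(R(\cdot,1/\rho)-\langle\ell,b_0\rangle)$ has the stated properties.
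\end{proof}

\subsection{A max-min problem on the critical manifold}
\label{sec:maxmin}
It remains to find a critical point of $e|_\cC$ that survives small $C^2$-perturbations. Let $d(z,z')=\beta\leq\varepsilon$ and $|v|\leq r$. By \eqref{eq:theta},
\[
\varphi(v,z,z')\geq|v|^2-(\beta+\theta|v|)^2=-\beta^2+|v|\bigl((1-\theta^2)|v|-2\theta\beta\bigr).
\]
For $|v|=r$, this exceeds $\varphi(0,z,z')=-\beta^2$, by the choice of $\varepsilon$. Hence, the strictly convex function $\varphi(\cdot,z,z')$ has its minimum over the ball $|v|\leq r$ in the interior. Minimizing the lower bound over $|v|$ gives
\begin{equation}
\label{eq:psi}
-\frac{d(z,z')^2}{1-\theta^2}\ \leq\ \min_{|v|\leq r}\varphi(v,z,z')\ \leq\ -d(z,z')^2 .
\end{equation}
This estimate expresses the definiteness of the limit problem.

\begin{proof}[Proof of Theorem~\ref{thm:bundle}]
\emph{Step 1: Parameters for $\cC$.} For $u\in K_g$, put $z_0=u^{-1}y_0$ and $z_N=(g^{-1}u^{-1}g)y_*$. Define the compact sets
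\begin{align*}
\Sigma&=\bigl\{(u,z_1,\dots,z_{N-1})\in K_g\times\cF^{N-1}\bigm| d(z_{j-1},z_j)\leq\varepsilon,\ j=1,\dots,N\bigr\},\\
\cV&=\bigl\{(c_j,v_j)_j\in(\fa\times\fm)^N\bigm|\textstyle\sum_jc_j=0,\ |c_j|\leq r,\ |v_j|\leq r\bigr\}.
\end{align*}
The set $\cV$ is convex. Its interior and boundary are taken within the subspace $\sum_jc_j=0$. Given a point of $\Sigma\times\cV$, let $k_0=\one$ and
\[
k_j=\exp(v_j)k_{j-1},\qquad w_j=\Ad_{k_{j-1}^{-1}}v_j\in\fm,\qquad b_j=\frac{b_0}N+c_j,\qquad y_j=uk_j^{-1}z_j .
\]
Insert these data into \eqref{eq:C}. Then $k_j=\exp(w_1)\cdots\exp(w_j)$, and \eqref{eq:gN} reads $g_N=ugk_Nu^{-1}$. So the formula for $y_j$ reproduces the prescribed $y_0$ for $j=0$, and it reproduces $(g_N^{-1}g)y_*$ for $j=N$. Moreover, $|X_j|\leq3r$ and
\[
d(y_{j-1},y_j)=d(\exp(v_j)z_{j-1},z_j)\leq\varepsilon+\theta r<2r .
\]
We have thus defined a smooth map from a neighborhood of $\Sigma\times\cV$ to $\cC$. The substitution $(v_j,z_j)_j\mapsto(w_j,y_j)_j$ is smoothly invertible, so this map is a submersion.

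Apply Lemma~\ref{lem:reduction} to a set $\cC'$ that contains the image of $\Sigma\times\cV$, and regard $e$ and $e_\rho$ as functions on $\Sigma\times\cV$. Since $|X_j|^2=|b_j|^2+|v_j|^2$,
\begin{equation}
\label{eq:ered}
e=\frac{|b_0|^2}2+\frac N2\sum_{j=1}^N|c_j|^2+\frac N2\sum_{j=1}^N\varphi(v_j,z_{j-1},z_j).
\end{equation}

\emph{Step 2: Minimization over $\cV$.} For each $\sigma\in\Sigma$, the function $e(\sigma,\cdot)$ has a positive definite Hessian on $\cV$. Its minimum over $\cV$ is strictly smaller than its minimum over $\partial\cV$. By compactness, both properties hold uniformly in $\sigma$, so they pass to $e_\rho$ for large $\rho$. Hence, $e_\rho(\sigma,\cdot)$ has a unique minimizer $\omega_\rho(\sigma)$, and it lies in the interior of $\cV$. The value
\[
\mu_\rho(\sigma)=e_\rho(\sigma,\omega_\rho(\sigma))
\]
is continuous on $\Sigma$ and converges uniformly to $\mu(\sigma)=\min_\cV e(\sigma,\cdot)$. Let $\Sigma^\circ\subset\Sigma$ be the set on which all $N$ inequalities are strict. It is open in the manifold $K_g\times\cF^{N-1}$. By the implicit function theorem, $\omega_\rho$ is smooth on $\Sigma^\circ$.

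\emph{Step 3: Maximization over $\Sigma$.} On $\Sigma\setminus\Sigma^\circ$, at least one step has length $\varepsilon$. There, \eqref{eq:psi} and \eqref{eq:ered} give
\[
\mu\leq\frac{|b_0|^2}2-\frac{N\varepsilon^2}2 .
\]
Now take $u=\one$, and place the $z_j$ equidistantly on a shortest $h$-geodesic from $y_0$ to $y_*$. The steps have length at most $D/N$, which is less than $\varepsilon$ by \eqref{eq:constants}. At this point of $\Sigma^\circ$,
\[
\mu\geq\frac{|b_0|^2}2-\frac{D^2}{2(1-\theta^2)} .
\]
By \eqref{eq:constants}, the second bound is strictly larger than the first. For large $\rho$, the maximum of $\mu_\rho$ over $\Sigma$ is therefore attained at some $\sigma_\rho\in\Sigma^\circ$.

At $(\sigma_\rho,\omega_\rho(\sigma_\rho))$, the derivative of $e_\rho$ along $\cV$ vanishes. Its derivative along $\Sigma^\circ$ equals $d\mu_\rho(\sigma_\rho)=0$. Since the parametrization is a submersion, we have found a critical point of $e_\rho$ on $\cC'$. By Lemma~\ref{lem:reduction}, the function $\rho f+e$ has a critical point for all large $\rho$. For integer $\rho$, Lemma~\ref{lem:critical} turns it into a connecting geodesic, and the squared speeds tend to $+\infty$.
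\end{proof}

\subsection{Solvability of the Stiefel log matrix equation}
\label{sec:consequences}
Let $p<n$ and $\alpha<-1$. Take $G=SO(n)$ with $\langle X,Y\rangle=\frac12\operatorname{tr}X^TY$, and $K=SO(p)\times SO(n-p)$. This is a compact symmetric pair, where the involution is conjugation by $\operatorname{diag}(I_p,-I_{n-p})$. Let $K$ act on $\cF=SO(p)$ by left multiplication with its first factor. Give $\cF$ the bi-invariant metric
\[
|A|_\cF^2=\frac1{2|\alpha+1|}\operatorname{tr}A^TA .
\]
The map $[g,y]\mapsto g\binom{y}{0}$ is a $G$-equivariant diffeomorphism from $G\times_K\cF\cong SO(n)/SO(n-p)$ onto $St(n,p)$. At $g=(U\ \ U^\perp)$ and $y=I_p$, a curve with
\[
g^{-1}\dot g=\begin{pmatrix}A_1&-H^T\\H&A_2\end{pmatrix}
\]
is mapped to a curve with velocity $U(A_1+\dot y)+U^\perp H$. Hence, \eqref{eq:bundlemetric} coincides with \eqref{eq:metric}, and Theorem~\ref{thm:bundle} applies. Together with the Hopf--Rinow theorem for $\alpha>-1$, this proves the following result.

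\begin{theorem}
\label{thm:stiefel}
Let $1\leq p<n$ and $\alpha\in\R\setminus\{-1\}$. For all $U,\widetilde U\in St(n,p)$, there is $\Delta\in T_USt(n,p)$ with $\Exp_U^\alpha(\Delta)=\widetilde U$. If $\alpha<-1$, then there are such solutions $\Delta_1,\Delta_2,\dots$ with $\langle\Delta_i,\Delta_i\rangle_U^\alpha\to+\infty$.
\end{theorem}

Within the injectivity radius, the search for a solution can be confined to the columns of $U$ and $\widetilde U$ \cite[\S3.2]{ZH}. As far as existence is concerned, this principle is global, provided that the search space has at least $p+1$ columns.

\begin{corollary}
\label{cor:eq}
Let $\alpha\neq-1$.
\begin{enumerate}
\item[(i)] Let $k\geq1$ and $Q\in St(n,k)$ with $Q^TU=0$. If the columns of $\widetilde U$ lie in the column space of $(U\ \ Q)$, then $\Exp_U^\alpha(\Delta)=\widetilde U$ has a solution of the form $\Delta=UA+QB$.
\item[(ii)] Equation \eqref{eq:logeq} has a solution for every $V\in SO(2p)$.
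\end{enumerate}
\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{thm:stiefel} to the points $\binom{I_p}0$ and $(U\ \ Q)^T\widetilde U$ of $St(p+k,p)$, and use \eqref{eq:exp}. For (ii), Theorem~\ref{thm:stiefel} on $St(2p,p)$ provides $W$ and $B$ such that the first $p$ columns of both sides of \eqref{eq:logeq} agree. For $C=0$, the two sides then differ by a right factor $\operatorname{diag}(I_p,\Psi)$ with $\Psi\in SO(p)$. Choose $C$ with $\exp_m(-C)=\Psi$.
\end{proof}

\subsection{A global continuation method for $p\leq n/2$}
\label{sec:homotopy}
The geodesics constructed above are long. For $p\leq n/2$, we now find solutions of controlled size.

For $(W,S)\in\Skew(p)\times\sym(p)$, let $Y(t)\in\R^{p\times p}$ solve
\begin{equation}
\label{eq:ode}
\ddot Y=W\dot Y-SY,\qquad Y(0)=0,\quad\dot Y(0)=I_p .
\end{equation}
Equivalently,
\[
\begin{pmatrix}\dot Y(t)\\Y(t)\end{pmatrix}=\exp_m\left(t\begin{pmatrix}W&-S\\I_p&0\end{pmatrix}\right)\begin{pmatrix}I_p\\0\end{pmatrix}.
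\]
If $S=B^TB$, then uniqueness for linear differential equations gives
\begin{equation}
\label{eq:blocks}
\exp_m\left(t\begin{pmatrix}W&-B^T\\B&0\end{pmatrix}\right)\begin{pmatrix}I_p\\0\end{pmatrix}=\begin{pmatrix}\dot Y(t)\\BY(t)\end{pmatrix}.
\end{equation}
So the $U$-factor of the endpoint \eqref{eq:exp} is
\[
\Phi_\alpha(W,S)=\dot Y(1)\exp_m(\alpha W).
\]
This is a real analytic map between two vector spaces of dimension $p^2$. Differentiation in $t$ verifies the conservation laws
\begin{equation}
\label{eq:conserved}
\dot Y^T\dot Y+Y^TSY=I_p,\qquad Y^T\dot Y-\dot Y^TY=Y^TWY .
\end{equation}

As in Sturm theory, we associate with \eqref{eq:ode} the quadratic form
\[
\mathcal I(\xi)=\int_0^1\bigl(|\dot\xi|^2+\xi^TW\dot\xi-\xi^TS\xi\bigr)dt
=\int_0^1\bigl(|\dot\xi-\tfrac12W\xi|^2-\tfrac14|W\xi|^2-\xi^TS\xi\bigr)dt
\]
on $H_0^1([0,1],\R^p)$. Let $\lambda(W,S)$ be its infimum over the functions of unit $L^2$-norm. This is the smallest Dirichlet eigenvalue of the self-adjoint operator $\xi\mapsto-\ddot\xi+W\dot\xi-S\xi$. It is finite and an infimum of affine functions of $(W,S)$, hence concave and continuous. Therefore,
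\[
\Omega=\{(W,S)\mid S\succ0,\ \lambda(W,S)>0\}
\]
is open and convex. It does not depend on $\alpha$.

\begin{lemma}
\label{lem:Omega}
For every $\alpha$, the following statements hold.
\begin{enumerate}
\item[(i)] On $\overline\Omega$, we have $\|W\|_2\leq2\pi$ and $\|S\|_2\leq\pi^2$.
\item[(ii)] On $\partial\Omega$, we have $\|\Phi_\alpha\|_2=1$.
\item[(iii)] The only zero of $\Phi_\alpha$ in $\Omega$ is $x_0=(0,\frac{\pi^2}4I_p)$, and the derivative of $\Phi_\alpha$ at $x_0$ is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On $\overline\Omega$, both $S$ and $\mathcal I$ are positive semidefinite. Let $|v|=1$. The test function $\sin(\pi t)v$ gives $v^TSv\leq\pi^2$. The test function $\sin(\pi t)\exp_m(tW/2)v$ gives $\frac14|Wv|^2\leq\pi^2$.

(ii) Zero is a Dirichlet eigenvalue if and only if $Y(1)$ is singular. On $\partial\Omega$, either $S$ is singular or $\lambda=0$. In both cases, $Y(1)^TSY(1)$ is singular and positive semidefinite. The first identity in \eqref{eq:conserved} gives $\|\dot Y(1)\|_2=1$, and $\exp_m(\alpha W)$ is orthogonal.

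(iii) On $\Omega$, the matrix $Y(1)$ is invertible. If $\dot Y(1)=0$, then the second identity in \eqref{eq:conserved} forces $W=0$. Hence, $\dot Y(1)=\cos(S^{1/2})=0$, and (i) leaves only $S=\frac{\pi^2}4I_p$. This point is a zero, and it lies in $\Omega$ because $\lambda=\frac34\pi^2$ there.

At $x_0$, we have $Y(1)=\frac2\pi I_p$ and $\delta\Phi_\alpha=\delta\dot Y(1)$. Suppose that this variation vanishes. Linearizing the second identity in \eqref{eq:conserved} gives $\delta W=0$. Then $0=\delta\cos(S^{1/2})=-\frac1\pi\delta S$. So the derivative is injective, and hence invertible.
\end{proof}

Statement (ii) confines the solution curves of $\Phi_\alpha=M$ to $\Omega$ as long as $\|M\|_2<1$. Statement (iii) provides a starting point to which such a curve cannot return. Combined with the homotopy principle of \cite{CMY}, this leads to Algorithm~\ref{alg:homotopy}.

\begin{algorithm}[ht]
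\caption{Continuation method for the Stiefel endpoint problem, $p\leq n/2$}
\label{alg:homotopy}
\begin{algorithmic}[1]
\REQUIRE $U,\widetilde U\in St(n,p)$, metric parameter $\alpha\neq-1$
\STATE $\widehat M=U^T\widetilde U$, \ $Q\widehat N=\widetilde U-U\widehat M$ \hfill\COMMENT{$Q\in St(n,p)$ with $Q^TU=0$}
\STATE draw $E\in\R^{p\times p}$ with $\|E\|_2<1$ from a distribution that has a density
\STATE starting from $(x,s)=(x_0,0)$, follow by arc length the solution curve of
\[
\Phi_\alpha(x)=s\widehat M+s(1-s)E
\]
to its endpoint $x=(W,S)$ at $s=1$
\STATE $N_0=S^{1/2}Y(1)\exp_m(\alpha W)$
\STATE find $\Psi\in O(p)$ that minimizes $\|\widehat N-\Psi N_0\|_F$ \hfill\COMMENT{one SVD}
\ENSURE $\Delta=(\alpha+1)UW+Q\Psi S^{1/2}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:homotopy}
Let $p\leq n/2$, $\alpha\neq-1$ and $U,\widetilde U\in St(n,p)$. For almost every $E$ with $\|E\|_2<1$, the curve in step~3 of Algorithm~\ref{alg:homotopy} is a smooth arc in $\Omega\times[0,1)$. It has finite length and converges to a point with $s=1$. If the curve is followed exactly, then the output $\Delta=UA+QB$ satisfies
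\[
\Exp_U^\alpha(\Delta)=\widetilde U,\qquad\|A\|_2\leq2\pi|\alpha+1|,\qquad\|B\|_2\leq\pi .
\]
\end{theorem}
\begin{proof}
Write $M(s)=s\widehat M+s(1-s)E$, and let $\mathcal Z$ be the set of all $(x,s)\in\Omega\times[0,1)$ with $\Phi_\alpha(x)=M(s)$. For $0<s<1$, the derivative of $\Phi_\alpha(x)-M(s)$ with respect to $E$ is invertible. By the parametrized Sard theorem \cite{CMY}, zero is a regular value of $(x,s)\mapsto\Phi_\alpha(x)-M(s)$ on $\Omega\times(0,1)$ for almost every $E$. Fix such an $E$. By Lemma~\ref{lem:Omega}(iii), the set $\mathcal Z$ is then a one-dimensional manifold with the single boundary point $(x_0,0)$. The component $\Gamma$ of this point is therefore diffeomorphic to $[0,\infty)$.

Since $\|\widehat M\|_2\leq1$, we have $\|M(s)\|_2\leq1-(1-s)^2<1$ for $s<1$. By Lemma~\ref{lem:Omega}(ii), the equation has no solution in $\partial\Omega\times[0,1)$. As $\Omega$ is bounded, the set $\mathcal Z\cap\{s\leq s_1\}$ is compact for every $s_1<1$. The arc $\Gamma$ is closed in $\mathcal Z$, so $s\to1$ along $\Gamma$.

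Let $\mathcal B$ be an open Euclidean ball that contains $\overline\Omega$. The solutions in $\mathcal B\times[0,1)$ form a bounded semianalytic set, in which $\mathcal Z$ is both open and closed. So $\Gamma$ is a connected component of this set, and $\overline\Gamma$ is a compact semianalytic set of dimension one. By the uniformization theorem \cite{BM}, such a set is the image of a compact one-dimensional manifold under an analytic map. Hence, $\Gamma$ has finite length. It converges to a point $(W,S,1)$ with $(W,S)\in\overline\Omega$ and $\Phi_\alpha(W,S)=\widehat M$.

By \eqref{eq:conserved}, we have $N_0^TN_0=I_p-\widehat M^T\widehat M=\widehat N^T\widehat N$. So the minimum in step~5 is zero, and $B=\Psi S^{1/2}$ satisfies $B^TB=S$ and $BY(1)\exp_m(\alpha W)=\widehat N$. Now \eqref{eq:exp} and \eqref{eq:blocks} give $\Exp_U^\alpha(\Delta)=U\widehat M+Q\widehat N=\widetilde U$. The bounds follow from Lemma~\ref{lem:Omega}(i).
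\end{proof}

One evaluation of $\Phi_\alpha$ requires two matrix exponentials, of sizes $2p$ and $p$. As in the $p$-shooting method of \cite{ZH}, the dimension $n$ enters only in the first step and in the output. The parameter $s$ is not known to be monotone along the curve, which is why the curve is followed by arc length.

\section{Examples}
\label{sec:examples}
This section illustrates the scope of Theorem~\ref{thm:bundle} and the role of its hypotheses. All examples are exact.

\subsection{Further matrix manifolds}
With $G=U(n)$, $K=U(p)\times U(n-p)$ and $\cF=U(p)$, the argument of Section~\ref{sec:consequences} gives Theorem~\ref{thm:stiefel} for the complex Stiefel manifolds. The compact symplectic groups give the quaternionic case. The metric on the fiber need only be left-invariant. In the real case, the first term of \eqref{eq:metric} may thus be replaced by an arbitrary negative definite quadratic form in $A$.

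For any compact symmetric pair with $K$ connected, the choice $\cF=K$ gives $\cM=G$. Hence, $G$ is geodesically connected for every left-invariant metric of the form $|X_\fp|^2-q(X_\fk)$, where $q$ is a positive definite quadratic form on $\fk$.

\subsection{Points that are joined by spacelike geodesics only}
In $St(3,2)$, take $U=(e_1\ \ e_2)$, $\widetilde U=(e_1\ \ {-e_2})$ and $Q=e_3$. Let $(W,B)$ solve the endpoint problem, and let $Z$ be the skew-symmetric $(3\times3)$-matrix in \eqref{eq:exp}. Then $\exp_m(Z)=\operatorname{diag}(\Psi,-1)$, where $\Psi=\operatorname{diag}(1,-1)\exp_m(-\alpha W)$ is a reflection of the plane. Since $Z$ commutes with $\exp_m(Z)$, the matrix $W$ commutes with $\Psi$. This forces $W=0$. Every connecting geodesic is therefore spacelike, and Theorem~\ref{thm:bundle} has no counterpart for timelike or null geodesics.

\subsection{The hypotheses on the base}
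\label{sec:base}
The symmetry of the pair $(G,K)$ cannot be dropped. Let $G=U(2)$ with the Frobenius metric, and let $\cF=K=\{\operatorname{diag}(z,1)\mid|z|=1\}$ with the induced metric. Then $\cM=U(2)$ with the left-invariant Lorentzian metric $\|X\|_F^2-2|X_{11}|^2$. Here $h$ is half of the fiber metric. By Lemma~\ref{lem:geo}, the geodesics from the identity are
\[
\gamma(t)=\exp_m(tP)\exp_m\bigl(-2t\operatorname{diag}(P_{11},0)\bigr),\qquad P\in\mathfrak u(2).
\]
This has the same form as \eqref{eq:exp} with $\alpha=-2$. If $\gamma(1)$ is antidiagonal, then so is $\exp_m(P)$. Since $P$ commutes with this matrix, $P_{11}=P_{22}$. Thus $\det\gamma(1)=\mathrm e^{P_{22}-P_{11}}=1$. No geodesic joins $I_2$ to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Compactness of the base cannot be dropped either. The group $SL(2,\R)$ with its Killing form is a bundle of the same kind over the hyperbolic plane, with a timelike circle as its fiber. Its geodesics from the identity are the one-parameter subgroups, and these miss $\operatorname{diag}(-2,-\frac12)$.

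\section{Discussions}
\label{sec:discussion}
For $p<n$, the geodesic endpoint problem on $St(n,p)$ is solvable on the whole parameter range of the $\alpha$-metrics. In the indefinite range, shortest curves are replaced by a max-min principle for curves that wind many times around the Grassmannian. The symmetry of the base makes the leading term of the action nondegenerate along a critical manifold, for every pair of points. The example in Section~\ref{sec:base} shows that the algebraic form of the geodesics alone does not imply the result.

For $p\leq n/2$, Algorithm~\ref{alg:homotopy} needs no closeness assumption and no initial guess, and it treats all $\alpha$-metrics alike. Its guarantee concerns the exact path. We have not bounded the number of discrete steps needed to follow this path, and we have not carried out numerical experiments. For nearby points, we expect the local methods of \cite{MZM,ZH} to be faster. In the Riemannian range, we do not claim that the computed geodesic is a shortest one.

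For $n/2<p<n$ and $\alpha<-1$, our proof gives no explicit bound on the winding number $\rho$. Whether the dimension-free bounds of Theorem~\ref{thm:homotopy} have an analog in this case remains open.

\end{document}
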